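# THE ORACLE COMPLEXITY OF VECTOR EQUILIBRIUM PROBLEMS WITH MOVING CONES AND FINITE-RANK PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study vector equilibrium problems with $m$ criteria for a sum $g+h$. The cones move in a Lipschitz way, $g$ is bounded, monotone and convex with respect to a common solid subcone, and $h$ is a Lipschitz perturbation of rank $k$. For fixed $m,k$ with $m+k\ge3$, put $\beta=2(m-2)+3k/2$ if $m\ge2$, and $\beta=3(k-1)/2$ if $m=1$. The worst-case number of evaluations of $h$ and of the cones that a deterministic algorithm needs to find a Minty $\varepsilon$-solution has exact order $\varepsilon^{-\beta}$, with an extra factor $\log(1/\varepsilon)$ when $m=2$. For Lipschitz strongly nonlinear vector variational inequalities of this kind in Hilbert spaces, the same exponent holds for Stampacchia $\varepsilon$-solutions with all evaluations counted. The bounds are for unrestricted dimension, and randomization does not lower the exponent.

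**KEY WORDS.** Vector Equilibrium Problems, Moving Cones, Strongly Nonlinear Vector Variational Inequalities, Oracle Complexity, Brouwer Degree.

**AMS classification.** 49J, 90C, 65K, 68Q

## 1. INTRODUCTION

Let $K$ be a convex set, and let $C(x)$, $x\in K$, be closed, pointed and convex cones in $\mathbf R^m$ which contain a fixed cone $P$ with nonempty interior. The *Vector Equilibrium Problem* (for short, VEP) studied here asks for $y\in K$ such that

$$g(y,x)+h(y,x)\notin-\operatorname{int}C(y),\quad\forall x\in K.\tag{1.1}$$

Extending a scalar theorem of Blum and Oettli [3], Ansari [2, Theorem 2] proved solvability for monotone $g$ and continuous $h$, under convexity, continuity and coercivity assumptions. (His cones are the negatives of ours.) The proof uses the KKM principle and does not say how hard it is to find a solution. We answer this question when $h$ has finite rank $k$, and $h$ and $C$ are Lipschitz. Three special cases are of interest.

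(i) The *Strongly Nonlinear Vector Variational Inequality* (for short, SNVVI) of [2] corresponds to

$$g(y,x)=\langle T(y),x-y\rangle,\qquad h(y,x)=-\langle A(y),x-y\rangle.\tag{1.2}$$

(ii) For $A=0$ we obtain Giannessi's Vector Variational Inequality [8], with moving cones.

(iii) For $m=1$ we obtain the strongly nonlinear inequality of Noor [17]. Rank $k$ then means that $A$ takes its values in a $k$-dimensional subspace. It may depend on all the variables.

Two extreme situations are well understood. A scalar, monotone, Lipschitz variational inequality in a Hilbert space needs about $\varepsilon^{-1}$ evaluations for accuracy $\varepsilon$; see Nemirovski [16], Ouyang and Xu [18] and Diakonikolas [6]. A Lipschitz fixed point problem in $d\ge2$ variables needs about $\varepsilon^{-(d-1)}$ evaluations; see Hirsch, Papadimitriou and Vavasis [10], Chen and Deng [4] and, for randomized algorithms, Chen and Teng [5]. The closest intermediate results that we know in the literature concern low-rank perturbations of zero-sum matrix games [1, 11, 13]. They give algorithms and PPAD-hardness, but not matching rates.

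Problem (1.1) has $d=m-1+k$ nonmonotone degrees of freedom, so one might expect the exponent $d-1$, or $d$ once the monotone part is paid for. We prove that for $d\ge2$ the exponent is

$$\beta=\begin{cases}2(m-2)+\tfrac32k,&m\ge2,\\ \tfrac32(k-1),&m=1.\end{cases}\tag{1.3}$$

Thus each further unit of rank costs a factor $\varepsilon^{-3/2}$, and each criterion beyond the second costs a factor $\varepsilon^{-2}$, up to logarithms. The reason is that the solution of a monotone problem can travel a long way, in a space of high dimension, while its parameters move very little.

Sect. 2 collects definitions and topological tools. In Sect. 3 we find the exact order of the number of evaluations of $h$ and $C$, in Hausdorff topological vector spaces and with no modulus of continuity for $g$. In Sect. 4 we treat the SNVVI in Hilbert spaces and count the evaluations of $T$ as well.

## 2. PRELIMINARIES

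Fix $m\ge1$ and $k\ge0$ with $d=m-1+k\ge2$. Fix also a closed, pointed and convex cone $P\subset\mathbf R^m$ and a point $e\in\operatorname{int}P$. Unless otherwise stated, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on these objects. Throughout, $\varepsilon>0$ is small, and

$$Q(\varepsilon)=\varepsilon^{-\beta}\quad(m\ne2),\qquad Q(\varepsilon)=\varepsilon^{-\beta}\log(1/\varepsilon)\quad(m=2).$$

Put

$$\Delta=\{\lambda\in\mathbf R^m:\lambda\cdot e=1,\ \lambda\cdot v\ge0\ \ \forall v\in P\},\qquad \Lambda(x)=\{\lambda\in\Delta:\lambda\cdot v\ge0\ \ \forall v\in C(x)\}.$$

These sets are nonempty, compact and convex. By separation,

$$v+\varepsilon e\notin-\operatorname{int}C(x)\iff\lambda\cdot v\ge-\varepsilon\ \text{ for some }\lambda\in\Lambda(x).\tag{2.1}$$

Since $P$ is pointed, $\Delta$ has an interior point relative to the hyperplane $\{\lambda\cdot e=1\}$. We take such a point as the origin of orthonormal coordinates $\lambda^1,\dots,\lambda^{m-1}$, and so identify the hyperplane with $\mathbf R^{m-1}$. Its metric projection onto $\Delta$ is denoted by $\pi$.

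If $L$ is a bounded linear map from a Hilbert space to $\mathbf R^m$, we write $L_\lambda=L^*\lambda$. Prescribing $L$ is the same as prescribing an affine map $\lambda\mapsto L_\lambda$ on the hyperplane.

**Definition 1.** A point $y\in K$ is an *$\varepsilon$-solution* of (1.1) iff

$$g(y,x)+h(y,x)+\varepsilon e\notin-\operatorname{int}C(y),\quad\forall x\in K.$$

It is a *Minty $\varepsilon$-solution* iff

$$h(y,x)-g(x,y)+\varepsilon e\notin-\operatorname{int}C(y),\quad\forall x\in K.$$

If $g(x,y)+g(y,x)\in-P$ for all $x,y$, every $\varepsilon$-solution is a Minty $\varepsilon$-solution. For $\varepsilon=0$, these are the two statements whose equivalence is the subject of [2, Lemma 4].

**Lemma 1** [3]. Let $K$ be a nonempty, compact and convex subset of a Hausdorff topological vector space. Let $\varphi:K\times K\to\mathbf R$ satisfy $\varphi(x,x)=0$ and $\varphi(x,z)+\varphi(z,x)\le0$. Suppose that $\varphi$ is convex and lower semicontinuous in its second argument, and upper semicontinuous along segments in its first. Then some $x\in K$ satisfies $\varphi(x,v)\ge0$ for all $v\in K$.

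In the rest of this section, $N_1\ge\dots\ge N_d\ge4$ are integers, $N_*=N_2\cdots N_d$ and $V=N_1N_*$. The next lemma is the usual bisection by degree, as in [4, 10], for a grid with unequal sides.

**Lemma 2.** Let the $N_i$ be powers of two, and let $[-R,R]^d$ be divided into $N_1\times\dots\times N_d$ congruent cells with sides at most $1$. Let $F$ map the nodes to $\mathbf R^d$, with $|F(t)-t|_\infty\le R-2$. One can find vertices $t_j$ of a single cell, at which $F$ has been evaluated, such that $0\in\operatorname{conv}\{F(t_j)\}$. This can be done by evaluating $F$ either

(a) at $O\big(N_*(1+\log(N_1/N_2))\big)$ nodes, or

(b) on at most $\log_2N_1$ layers of nodes orthogonal to the first axis.

**Proof.** Triangulate the grid without adding vertices. Let $\bar F$ be the piecewise affine map equal to $F$ at interior nodes and to the identity at boundary nodes. On a cell touching the face where the $i$-th coordinate is $\pm R$, we have $\pm\bar F_i\ge1$. Hence every zero of $\bar F$ lies in a cell at whose vertices $\bar F=F$. The degree of $\bar F$ on the whole box is $1$.

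Halve the current box by a grid hyperplane, and evaluate $F$ on the cut. If $\bar F$ vanishes somewhere on the cut, stop. Otherwise $\bar F$ is known on the boundaries of both halves, and we keep a half with nonzero degree. When the box is one cell thick, $\bar F$ is known on all of it and has a zero there.

Always halving the first side gives (b). For (a), halve a side with the largest number $\ell$ of cells. Such a cut has $O(N_*\min\{1,\ell/N_2\})$ nodes, and each power of two $\ell\le N_1$ occurs at most $d$ times. Summing gives (a). □

Now divide $\Omega=\prod_i[0,N_i]$ into unit cubes, and let $Z_0=[0,1]^d$. The cubes are the vertices of a graph, in which two cubes are adjacent when they share a facet.

**Definition 2.** A *$W$-flow* is an antisymmetric function on the oriented edges, with integer values in $[-W,W]$, whose net outflow is $1_{Z_0}-1_{Z^*}$ for some cube $Z^*$. This cube is called the *sink*; it may equal $Z_0$. A *query* returns the value of the flow on one edge.

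The adversary in the next proof keeps the largest unexplored component, as in Llewellyn, Tovey and Trick [12]. The randomized part uses long random paths, as in [5], and a symmetry argument in the spirit of [9].

**Lemma 3.** (a) A deterministic algorithm which finds the sink of every $1$-flow needs $\gtrsim N_*(1+\log(N_1/N_2))$ queries in the worst case.

(b) For each $\tau>0$ there is a $W$ with the following property. If $N_*V^{-\tau}$ is large, a randomized algorithm which finds the sink of every $W$-flow with probability at least $2/3$ needs $\gtrsim N_*V^{-\tau}$ queries in the worst case. The constants here also depend on $\tau$.

**Proof.** The *standard path* from one vertex to another corrects the coordinates in their natural order. If it uses a given edge, then $d-1$ of the $2d$ coordinates of its endpoints are determined, one in each direction transverse to the edge. Hence an edge lies on at most $VN_1$ standard paths. Within a layer orthogonal to the first axis, the corresponding bound is $N_*N_2$.

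(a) We first show that a vertex set $D$ has at least $N_*/64$ boundary edges if both $D$ and its complement have at least $N_*N_2/16$ elements. Consider the $N_*$ lines parallel to the first axis. If half of them meet both sets, the claim is clear. Otherwise a quarter of them lie in one of the sets, which by symmetry we take to be the complement. Counting standard paths in a layer $\mathcal L$ then gives at least

$$\frac{|D\cap\mathcal L|\,N_*/4}{N_*N_2}$$

boundary edges in $\mathcal L$. Summing over the layers proves the claim.

The adversary maintains a vertex set $U$ and a $1$-flow which agrees with all its answers, such that:

- $U$ is a connected component of the graph of unqueried edges;
- the sink lies in $U$;
- the flow vanishes on the unqueried edges inside $U$.

Initially $U$ consists of all the vertices and the flow is zero. Suppose that a newly queried edge splits $U$ into $U'$ and $U''$, with $|U'|\ge|U''|$. If the sink is in $U''$, the adversary moves it to $U'$, by adding a unit flow along a simple path which uses unqueried edges of $U''$ and ends by crossing the new edge. It then replaces $U$ by $U'$. Every query is answered with the current flow.

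The sink can be moved anywhere in $U$ without changing an answer, so a correct algorithm continues until $|U|=1$. At each step $U$ keeps at least half of its elements.

Put $\ell=1+\lfloor\log_4(N_1/N_2)\rfloor$. For $1\le j\le\ell+1$, let $U_j$ be the first $U$ of size at most $4^{-j}V$, so that $|U_j|>4^{-j}V/2$. The sets $D_j=U_j\setminus U_{j+1}$, $1\le j\le\ell$, are disjoint, and

$$N_*N_2/16\le4^{-j-1}V\le|D_j|\le V/4.$$

All their boundary edges have been queried, and an edge bounds at most two of them. Hence at least $\ell N_*/128$ queries were made.

(b) Let $n=\lfloor N_*V^{-\tau}\rfloor$, and choose vertices $Z_1,\dots,Z_n$ independently and uniformly. Call the standard path from $Z_{l-1}$ to $Z_l$ the $l$-th *leg*. The sum of the unit flows along the legs has sink $Z_n$.

Put $r=\lceil2/\tau\rceil$ and $W=2r$. A leg with $l\ge2$ uses a given edge with probability at most $1/N_*$, and legs of equal parity are independent. So the probability that $r$ such legs of a given parity use a given edge is at most $(n/N_*)^r\le V^{-2}$. Call the sequence $Z$ *good* if no edge lies on more than $W$ legs. This has probability at least $1-2d/V$.

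Suppose that the algorithm makes at most $q$ queries. Fix its random choices so that the event $\mathcal S$, that $Z$ is good and the output is $Z_n$, has probability at least $\frac23(1-2d/V)$.

Independently of $Z$, choose a pair $0\le i<j<n$ uniformly, and *mark* the legs $i+1$ and $j+1$. Put

$$Z'=(Z_0,\dots,Z_i,\ Z_{j+1},\dots,Z_n,\ Z_{i+1},\dots,Z_j).$$

The map $(Z,i,j)\mapsto(Z',i,i+n-j)$ is a measure-preserving involution, and the two triples have the same unmarked legs. If neither run of the algorithm queries an edge on one of its own marked legs, then, by induction on the queries, the two runs coincide.

On a good sequence the queries meet at most $qW$ legs, and each leg is marked with probability $2/n$. The two sinks $Z_n$ and $Z_j$ coincide with probability $1/V$. With $\mathcal S'$ the event corresponding to $\mathcal S$ for $Z'$, we get

$$\tfrac43(1-2d/V)-1\le\Pr(\mathcal S\cap\mathcal S')\le\frac1V+\frac{4qW}{n}.$$

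Hence $q\gtrsim n$. □

Paths were encoded by Lipschitz maps in [10]. Hopf's theorem gives a short version of this construction for flows. Write $[a]$ for the point of $[-1,1]$ nearest to $a$.

**Lemma 4.** To every $W$-flow one can assign a map $F:\mathbf R^d\to[-1,1]^d$, with a Lipschitz constant depending only on $d$ and $W$, such that:

(i) $|F(z)|_\infty=1$ unless $z$ is interior to the sink;

(ii) $F_i(z)=1$ if $z_i>N_i$, and $F_i(z)=-1$ if $z_i<0$;

(iii) each value $F(z)$ can be computed with at most $2d$ queries.

**Proof.** Let $S=\partial[-1,1]^d$ and $F^0_i(z)=[2z_i-1]$. Off the interior of $Z_0$, the map $F^0$ takes its values in $S$. Its degree is $1$ on $\partial Z_0$, and $0$ on the boundary of every other cube. Set $F=F^0$ off the interior of $\Omega$. This gives (ii).

Let $\phi$ be the common facet of cubes $Z,Z'$, and let $n$ be the flow from $Z$ to $Z'$. The maps $\phi\to S$ which agree with $F^0$ on $\partial\phi$ fall into relative homotopy classes indexed by the integers. Define $F$ on $\phi$ as a Lipschitz map in the class which lowers the degree on $\partial Z$ by $n$. The two cubes induce opposite orientations on $\phi$, so the degree on $\partial Z'$ rises by $n$.

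After all facets have been treated, the degree is $1$ on the boundary of the sink and $0$ on the boundary of every other cube. Extend $F$ over the sink as a Lipschitz map into $[-1,1]^d$. By Hopf's theorem, $F$ extends over every other cube as a map into $S$. Since $S$ is bi-Lipschitz equivalent to a round sphere, this extension can be taken Lipschitz. This gives (i).

Up to translation, only finitely many facet and cube problems occur, their number being bounded in terms of $d$ and $W$. Fix one solution of each in advance. This gives (iii) and the uniform Lipschitz constant. □

## 3. COMPLEXITY RESULTS

We begin with the upper bound. In the setting below, an algorithm knows $K$ and $b$. A *call* at $x\in K$ returns $\alpha(x)$ and $C(x)$, and hence $h(x,\cdot)$. As usual in oracle complexity, operations on known data are not counted.

**Theorem 1.** Let $K$ be a nonempty, compact and convex subset of a Hausdorff topological vector space $X$. Assume that

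$1^o$ $\|\cdot\|$ is a seminorm on $X$, not necessarily continuous, in which $K$ has diameter at most $2$;

$2^o$ each $C(x)$ is a closed, pointed and convex cone containing $P$, and the Hausdorff distance between $\Lambda(x)$ and $\Lambda(z)$ is at most $\|x-z\|$;

$3^o$ $g:K\times K\to\mathbf R^m$ has the following properties:

- (i) $|g|\le2$, $g(x,x)=0$ and $g(x,z)+g(z,x)\in-P$;
- (ii) for each $\lambda\in\Delta$, the function $\lambda\cdot g$ is convex and lower semicontinuous in its second argument, and upper semicontinuous along segments in its first;

$4^o$ $h$ has *rank $k$*, in the sense that $h(y,x)=-\alpha(y)\big(b(x)-b(y)\big)$, where

- (i) $b:K\to\mathbf R^k$ is affine and continuous, with $|b|\le1$;
- (ii) $\alpha:K\to L(\mathbf R^k,\mathbf R^m)$ is bounded by $1$ and $1$-Lipschitz for $\|\cdot\|$.

Then a deterministic algorithm finds a Minty $\varepsilon$-solution with $O(Q(\varepsilon))$ calls. It uses $g$ only through the solutions $x\in K$ of $O(Q(\varepsilon))$ scalar monotone problems

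$$\lambda\cdot g(x,v)+(b(x)-s)\cdot(b(v)-b(x))\ge0,\quad\forall v\in K,\tag{3.1}$$

with given $\lambda\in\Delta$ and $s\in\mathbf R^k$.

We look for a fixed point in the parameters of (3.1). For the weights $\lambda$, this idea goes back to Negishi [15]. The parameter $s$ is that of Minty [14], and the mesh $\sqrt\varepsilon$ used for it is suggested by Dudley's approximation of convex bodies [7].

For the upper bounds it suffices to let $\varepsilon$ be a power of $1/4$ and to reach accuracy $O(\varepsilon)$. Let the constant $R$ be a sufficiently large power of two. Write the points of $[-R,R]^d$ as $t=(\theta,s)\in\mathbf R^{m-1}\times\mathbf R^k$. The *fine grid* has step $\varepsilon^2$ in each coordinate of $\theta$, and step $\varepsilon^{3/2}$ in each coordinate of $s$. For this grid,

$$N_*\asymp\varepsilon^{-\beta},\qquad N_*(1+\log(N_1/N_2))\asymp Q(\varepsilon).\tag{3.2}$$

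**Lemma 5.** Assume $2^o$ and $4^o$. Let a point $x(t)\in K$ be assigned to each fine node, so that for vertices $t,t'$ of a common cell,

$$\|x(t)-x(t')\|+|b(x(t))-b(x(t'))|=O(\varepsilon).\tag{3.3}$$

Then either search of Lemma 2, with one call at $x(t)$ for each visited node $t$, finds a visited node $t=(\theta,s)$ such that, for $y=x(t)$ and some $\lambda\in\Lambda(y)$,

$$\pi(\theta)=\lambda+O(\varepsilon),\qquad s=b(y)+\alpha_\lambda(y)+O(\varepsilon).\tag{3.4}$$

**Proof.** Let $\xi(t)$ be the point of $\Lambda(x(t))$ nearest to the origin, and put

$$F(t)=t-\big(\xi(t),\ b(x(t))+\alpha_{\xi(t)}(x(t))\big).$$

For a suitable constant $R$, Lemma 2 applies. It gives vertices $t_j$ of one cell and convex weights $a_j$ with $\sum a_jF(t_j)=0$. Let $t=(\theta,s)$ be one of these vertices, and let $y=x(t)$.

By $2^o$ and (3.3), each $\xi(t_j)$ is within $O(\varepsilon)$ of some $\xi_j\in\Lambda(y)$. Put $\lambda=\sum a_j\xi_j\in\Lambda(y)$. Since $\alpha_\lambda$ is affine in $\lambda$, the equation $\sum a_jF(t_j)=0$ gives $\theta=\lambda+O(\varepsilon)$ and the second part of (3.4). The first part follows because $\pi$ is nonexpansive and fixes $\lambda$. □

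**Proof of Theorem 1.** The *coarse grid* has step $\varepsilon$ in the coordinates of $\theta$, and step $\sqrt\varepsilon$ in those of $s$. The fine grid refines it by the factor $1/\varepsilon$ in every direction.

At a coarse node $(\theta_j,s_j)$, put $\lambda_j=\pi(\theta_j)$. Let $x_j$ solve (3.1) for $(\lambda_j,s_j)$, which is possible by Lemma 1, and put $b_j=b(x_j)$. For two vertices $j,l$ of a coarse cell, test each of the two inequalities at the other solution and add. By $3^o$(i),

$$|b_j-b_l|^2\le(\lambda_l-\lambda_j)\cdot g(x_l,x_j)+|s_j-s_l|\,|b_j-b_l|.$$

The first term on the right is $O(\varepsilon)$, so

$$|b_j-b_l|=O(\sqrt\varepsilon).\tag{3.5}$$

Triangulate all coarse cells in the same standard way, and let $x(t)$ be the piecewise affine interpolation of the $x_j$. Across a fine cell the interpolation weights change by $O(\varepsilon)$. Since $K$ and $b$ are bounded, (3.3) holds. Each value $x(t)$ requires at most $d+1$ problems (3.1).

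Apply Lemma 5 with search (a). By (3.2), it makes $O(Q(\varepsilon))$ calls. Write its output as $y=\sum a_jx_j$ and $s=\sum a_js_j$, with the interpolation weights $a_j$. By (3.4), $\lambda_j=\lambda+O(\varepsilon)$ for the vertices involved. For $v\in K$, convexity, monotonicity and (3.1) give

$$\begin{aligned}\lambda\cdot g(v,y)&\le\sum a_j\,\lambda_j\cdot g(v,x_j)+O(\varepsilon)\\&\le-\sum a_j\,\lambda_j\cdot g(x_j,v)+O(\varepsilon)\\&\le\sum a_j\,(b_j-s_j)\cdot(b(v)-b_j)+O(\varepsilon).\end{aligned}$$

The mean of a product is the product of the means plus the mean product of the deviations. By (3.5), both deviations are $O(\sqrt\varepsilon)$. Hence, by (3.4),

$$\lambda\cdot g(v,y)\le(b(y)-s)\cdot(b(v)-b(y))+O(\varepsilon)=\lambda\cdot h(y,v)+O(\varepsilon).$$

Since $\lambda\in\Lambda(y)$, (2.1) shows that $y$ is a Minty $O(\varepsilon)$-solution. □

This number of calls cannot be reduced, even when $g$ is Lipschitz and completely known.

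**Theorem 2.** For every small $\varepsilon$ there is a family of problems (1.2), satisfying the hypotheses of Theorem 1, such that

$1^o$ $X$ is a Euclidean space of dimension $O(1/\varepsilon)$, the set $K$ lies in its unit ball, and $b$ is the orthogonal projection onto a $k$-dimensional subspace;

$2^o$ $T,A:K\to L(X,\mathbf R^m)$ are bounded by $1$ and $1$-Lipschitz;

$3^o$ $K$, $T$ and $b$ are the same for the whole family;

$4^o$ every deterministic algorithm which finds a Minty $\varepsilon$-solution of each member needs $\gtrsim Q(\varepsilon)$ calls in the worst case.

For each $\tau>0$ there is also a family with $1^o$–$3^o$ on which randomized algorithms, with success probability at least $2/3$, need $\gtrsim\varepsilon^{-\beta+\tau}$ calls. In this case the constants also depend on $\tau$.

We construct two monotone operators, each depending on a real parameter $c$. As $c$ crosses a fixed interval, their zeros pass through about $1/\eta$ and $1/\sqrt\eta$ well-separated positions, respectively. Here $\eta>0$ is small, and all constants are independent of it.

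Let $I=\{j\in\mathbf Z:|j|\le3/\eta\}$. Regard $\mathbf C^I$ as a real Euclidean space, and let $D$ be its closed ball of radius $3$. Define

$$\Phi(\mu)=\Big(\frac1{1+\mathrm i(\mu-j)}\Big)_{j\in I},\qquad\mu\in\mathbf R.$$

Comparison with an integral gives $\|\Phi(\mu)\|\le3$. As $|\Phi_j'|=|\Phi_j|^2\le|\Phi_j|$, the curve $\Phi$ is $3$-Lipschitz. Put

$$\Gamma=\Phi([-2/\eta,2/\eta]),\qquad D_0=\{w\in D:\operatorname{dist}(w,\Gamma)\le1/8\}.$$

For $w\in D_0$, let

$$\psi_j(w)=(|w_j|-\tfrac12)_+,\qquad\nu(w)=\sum_j j\,\psi_j(w)\Big/\sum_j\psi_j(w).$$

**Lemma 6.** The function $\nu$ is well defined on $D_0$. If $|\mu|\le2/\eta$ and $\|w-\Phi(\mu)\|\le1/8$, then $|\nu(w)-\mu|\le3$. If $w,w'\in D_0$ and $\|w-w'\|\le1/4$, then $|\nu(w)-\nu(w')|=O(\|w-w'\|)$.

**Proof.** Let $j_0$ be an integer nearest to $\mu$. Then $|w_{j_0}|\ge2/\sqrt5-1/8>3/4$, so the denominator exceeds $1/4$. If $\psi_j(w)>0$, then $|\Phi_j(\mu)|>3/8$, so $|j-\mu|<3$. This proves the first two assertions.

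In the last assertion we also have $\psi_{j_0}(w')>0$. Hence only indices with $|j-j_0|\le6$ contribute to $\nu(w)$ or to $\nu(w')$. At both points, $\nu-j_0$ is therefore the quotient of the same two bounded Lipschitz sums of at most $13$ terms, and the denominator exceeds $1/4$. □

We now define two types of *block*. Each has a domain, a scale $\sigma$, an operator $M^c=M^0+cB$ and a *reading* $r$.

*Type I.* The domain is $D$ and $\sigma=\eta$. The operator is

$$M^c(w)_j=\big(\eta+\mathrm i(c-j\eta)\big)w_j-\eta,$$

so that $B(w)=\mathrm iw$. It vanishes at $\Phi(c/\eta)$, and

$$\langle M^c(w)-M^c(w'),w-w'\rangle=\eta\|w-w'\|^2.\tag{3.6}$$

The reading is $r=\eta\,\nu(w)$, defined for $w\in D_0$.

*Type II.* The domain is $[-4,4]^2\times D$, with points $x=(u,r,w)$, and $\sigma=\sqrt\eta$. The reading is the coordinate $r$. The operator is

$$M^c(x)=\Big(5(r-c),\ 5(r-u),\ \eta\big(w-\Phi(r/\sqrt\eta)\big)\Big),$$

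so that $B=(-5,0,0)$ is constant. It vanishes at $(c,c,\Phi(c/\sqrt\eta))$. In the following pairing the terms containing $u$ cancel:

$$\begin{aligned}\langle M^c(x)-M^c(x'),x-x'\rangle&\ge5|r-r'|^2+\eta\|w-w'\|^2-3\sqrt\eta\,|r-r'|\,\|w-w'\|\\&\ge\tfrac12|r-r'|^2+\tfrac\eta2\|w-w'\|^2.\end{aligned}\tag{3.7}$$

For both types, $M^c$ is monotone for every real $c$. The maps $M^0$ and $B$ have bounds and Lipschitz constants $O(1)$.

**Lemma 7.** Let $|c|\le2$ and $\delta=2^{-11}\eta$. Suppose that a point $x$ of a block satisfies $\langle M^c(v),x-v\rangle\le\delta$ for all $v$ in the domain. Then

$$\|w-\Phi(c/\sigma)\|\le1/16,\qquad|\nu(w)-c/\sigma|\le3,\qquad|r-c|\le3\eta.$$

**Proof.** Let $x^*$ be the zero of $M^c$ given above, and take $v=(x+x^*)/2$. Then $\langle M^c(v)-M^c(x^*),v-x^*\rangle\le\delta$. By (3.6) or (3.7), we get $\eta\|w-\Phi(c/\sigma)\|^2/8\le\delta$, which is the first inequality. Lemma 6 gives the second and, for type I, the third.

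For type II, (3.7) also gives $|r-c|\le1/16$. Testing with $v=(u,r\pm\frac12,w)$ yields $\frac52|u-r|\le\frac54+\delta$, so $|u|<3$. We may therefore test with $v=(u\pm1,r,w)$, which yields $5|r-c|\le\delta$. □

**Proof of Theorem 2.** Let $\tilde K$ be the product of $m-1$ blocks of type I, followed by $k$ blocks of type II. For $c\in\mathbf R^d$, the product operator is $M^c=M^0+\sum_i c_iB_i$. Put $N_i=\lfloor1/(4\sigma_i\eta)\rfloor$. Take a $W$-flow on this grid, and let $F$ be the map of Lemma 4.

*Step 1: the parameter as a function of the point.* When all $w_i$ lie in $D_0$, put $z(x)=(\nu(w_i)/\eta)_{i\le d}$. Define

$$\chi(x)=\prod_i\min\big\{1,\ (2-16\operatorname{dist}(w_i,\Gamma))_+\big\},$$

$$c_i(x)=\chi(x)\Big([r_i]-5\eta F_i(z(x))\Big),$$

with $c(x)=0$ wherever $\chi(x)=0$.

On the set where all $w_i\in D_0$, the second factor of $c_i$ is bounded by $2$. By Lemmas 4 and 6, it is $O(1)$-Lipschitz on pairs at distance at most $1/4$, and hence on all pairs. The function $\chi$ is $O(1)$-Lipschitz and vanishes off this set. So $|c_i|\le2$, and $c$ is $O(1)$-Lipschitz on $\tilde K$. Each value $c(x)$ can be computed with at most $2d$ queries to the flow.

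*Step 2: approximate solutions reveal the sink.* Suppose that $y\in\tilde K$ satisfies

$$\langle M^{c(y)}(v),y-v\rangle\le2^{-11}\eta,\quad\forall v\in\tilde K.\tag{3.8}$$

Varying one block at a time, we can apply Lemma 7 to each block. It gives $\chi(y)=1$ and

$$\big|r_i-[r_i]+5\eta F_i(z(y))\big|\le3\eta,\quad i=1,\dots,d.\tag{3.9}$$

Suppose that $r_i>1$. Then Lemma 7 gives $\nu(w_i)\ge(1-3\eta)/\sigma_i-3>1/(4\sigma_i)$. Thus $z_i(y)>N_i$ and $F_i(z(y))=1$, which contradicts (3.9). Likewise $r_i<-1$ gives $z_i(y)<0$ and $F_i(z(y))=-1$, again a contradiction.

Hence $r_i=[r_i]$ for all $i$, and (3.9) gives $|F(z(y))|_\infty\le3/5$. By Lemma 4(i), $z(y)$ is interior to the sink.

*Step 3: the vector problem.* For a small constant $\kappa>0$, define

$$\tilde T_\lambda(x)=M^0(x)+\kappa^{-1}\sum_{i<m}\lambda^iB_i(x),\qquad\tilde A_\lambda(x)=-\sum_{i\ge m}c_i(x)B_i.$$

Every $\tilde T_\lambda$ is monotone, so $\langle\tilde T(x)-\tilde T(x'),x-x'\rangle\in P$. The vectors $\tilde A_\lambda(x)$ lie in the span of the $k$ constant vectors $B_m,\dots,B_d$. Let $b$ be the orthogonal projection onto this span.

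Let $\tilde\Lambda(x)\subset\mathbf R^{m-1}$ be the closed ball with centre $\kappa(c_1(x),\dots,c_{m-1}(x))$ and radius $\kappa\varepsilon$. For small $\kappa$ it lies in $\Delta$. The closed convex cone

$$\tilde C(x)=\{v\in\mathbf R^m:\lambda\cdot v\ge0\ \ \forall\lambda\in\tilde\Lambda(x)\}$$

then contains $P$. It is pointed, because $\tilde\Lambda(x)$ spans $\mathbf R^m$. By the bipolar theorem, its set of multipliers is $\tilde\Lambda(x)$.

The set $\tilde K$ lies in the ball of radius $\rho=7\sqrt d$. On $K=\tilde K/\rho$, put

$$T(x)=\kappa'\tilde T(\rho x),\qquad A(x)=\kappa'\tilde A(\rho x),\qquad C(x)=\tilde C(\rho x).$$

Choose first $\kappa$ and then $\kappa'$ small enough, independently of $\eta$, $\varepsilon$ and the flow. Then the hypotheses of Theorem 1 hold, with $\alpha(x)$ the restriction of $A(x)$ to the range of $b$, and so do $2^o$ and $3^o$ of Theorem 2.

*Step 4: conclusion.* Let $y/\rho$ be a Minty $\varepsilon$-solution. By (2.1), for each $v\in\tilde K$ there is $\lambda\in\tilde\Lambda(y)$ with

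$$\langle\tilde T_\lambda(v)-\tilde A_\lambda(y),y-v\rangle\le\rho\varepsilon/\kappa'.$$

Moreover $\tilde T_\lambda(v)-\tilde A_\lambda(y)=M^{c(y)}(v)+O(\varepsilon)$. So the left side of (3.8) is at most a constant times $\varepsilon$, and this constant does not depend on $\eta$. Take $\eta$ to be a sufficiently large constant multiple of $\varepsilon$. Then (3.8) holds, and the dimension is $O(1/\varepsilon)$.

By Steps 1 and 2, an algorithm making $q$ calls finds the sink with at most $2dq$ queries. We have $N_i\asymp\varepsilon^{-2}$ for $i<m$ and $N_i\asymp\varepsilon^{-3/2}$ for $i\ge m$, so (3.2) holds. Lemma 3(a), with $W=1$, gives $4^o$.

For the randomized assertion we may assume $\tau<1$. Since $V=O(\varepsilon^{-2d})$, it follows from Lemma 3(b) with $\tau/(2d)$ in place of $\tau$. □

**Remark 1.** The problems of Theorem 2 satisfy all the hypotheses of [2, Theorem 2], so they have exact solutions. Our upper bounds use monotonicity with respect to $P$, which is stronger than the monotonicity with respect to $C(x)\cap C(z)$ allowed in [2]. For $m\ge2$, the cones of Theorem 2 are close to half-spaces. We do not determine the order for uniformly pointed cones, or in a fixed dimension.

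## 4. STRONGLY NONLINEAR VECTOR VARIATIONAL INEQUALITIES

Theorem 1 gives Minty solutions and does not count the work spent on (3.1). For a Lipschitz SNVVI in a Hilbert space, both limitations can be removed without changing the exponent. Instead of solving a monotone problem at each node, we take a single proximal step there, starting from the point attached to the preceding node.

**Theorem 3.** Let $K$ be a nonempty, closed and convex subset of the unit ball of a real Hilbert space $H$, and let $E\subset H$ be a subspace of dimension $k$. Both are known to the algorithm. Assume that

$1^o$ the cones $C(x)$ satisfy hypothesis $2^o$ of Theorem 1;

$2^o$ $T,A:K\to L(H,\mathbf R^m)$ are bounded by $1$ and $1$-Lipschitz;

$3^o$ $\langle T(x)-T(z),x-z\rangle\in P$, $\forall x,z\in K$;

$4^o$ $A(x)$ vanishes on $E^\perp$, $\forall x\in K$.

Then a deterministic algorithm, using $O(\varepsilon^{-\beta}\log^2(1/\varepsilon))$ evaluations of $T$, $A$ and $C$ in all, finds $y\in K$ such that

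$$\langle T(y)-A(y),x-y\rangle+\varepsilon e\notin-\operatorname{int}C(y),\quad\forall x\in K.\tag{4.1}$$

In the worst case over all such problems, deterministic algorithms need $\gtrsim Q(\varepsilon)$ evaluations. Randomized algorithms with success probability at least $2/3$ need $\gtrsim\varepsilon^{-\beta+\tau}$ for each $\tau>0$, with a constant which also depends on $\tau$.

**Proof.** The lower bounds follow from Theorem 2, since (4.1) makes $y$ a Minty $\varepsilon$-solution.

For the upper bound, let $b$ be the orthogonal projection onto $E\cong\mathbf R^k$, and let $\alpha(x)$ be the restriction of $A(x)$ to $E$. For a fine node $t=(\theta,s)$, put

$$G_t(x)=T_{\pi(\theta)}(x)+b(x)-s+\varepsilon x.$$

These operators have bounds and Lipschitz constants $O(1)$. Choose a constant $\gamma>0$ such that every $\gamma G_t$ is $\frac12$-Lipschitz. For $z\in K$, let $J_t(z)$ be the fixed point of the contraction $x\mapsto\operatorname{proj}_K(z-\gamma G_t(x))$. Thus $x=J_t(z)$ satisfies

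$$\langle x-z+\gamma G_t(x),v-x\rangle\ge0,\quad\forall v\in K.\tag{4.2}$$

*Step 1: a comparison inequality.* Let $x=J_t(z)$, $x'=J_{t'}(z')$ and $u=x-x'$. Put

$$\omega^2=|\theta-\theta'|^2/\varepsilon^2+|s-s'|^2/\varepsilon.$$

By $2^o$ and $3^o$,

$$\begin{aligned}\langle G_t(x)-G_{t'}(x'),u\rangle&\ge-|\theta-\theta'|\,\|u\|+|b(u)|^2-|s-s'|\,|b(u)|+\varepsilon\|u\|^2\\&\ge\tfrac\varepsilon2\big(\|u\|^2-\omega^2\big).\end{aligned}$$

Add the two inequalities (4.2), each tested at the other point, and use $2\langle z-z',u\rangle\le\|z-z'\|^2+\|u\|^2$. This gives

$$(1+\gamma\varepsilon)\|J_t(z)-J_{t'}(z')\|^2\le\|z-z'\|^2+\gamma\varepsilon\,\omega^2.\tag{4.3}$$

In particular, $J_t$ contracts distances by the factor $(1+\gamma\varepsilon)^{-1/2}$. Adjacent fine nodes have $\omega=\varepsilon$, so for such nodes

$$\|z-z'\|\le\varepsilon\ \Longrightarrow\ \|J_t(z)-J_{t'}(z')\|\le\varepsilon.\tag{4.4}$$

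*Step 2: attaching points to the nodes.* Choose $n=O(\varepsilon^{-1}\log(1/\varepsilon))$ with $2(1+\gamma\varepsilon)^{-n/2}\le\varepsilon$, and fix $\bar x\in K$. Let $t^0,\dots,t^{N_d}$ be the nodes, in increasing order, of a grid line parallel to the last axis. Put $t^j=t^0$ for $j<0$, and define

$$z_{-n-1}=\bar x,\qquad z_j=J_{t^j}(z_{j-1}),\quad-n\le j\le N_d.$$

By contraction, $\|z_0-z_{-1}\|\le\varepsilon$. By (4.4) and induction, $\|z_j-z_{j-1}\|\le\varepsilon$ for all $j\ge0$. Hence (4.2) gives

$$\langle G_{t^j}(z_j),v-z_j\rangle\ge-2\varepsilon/\gamma,\quad\forall v\in K,\ j\ge0.\tag{4.5}$$

The sequence $z_j'$ of an adjacent parallel line also starts at $\bar x$. So (4.4) gives $\|z_j-z_j'\|\le\varepsilon$ for all $j$. Thus the points attached to any two adjacent nodes are within $\varepsilon$ of each other, although each line is computed independently.

*Step 3: the cost.* Approximate each value of $J_t$ within $\varepsilon^4$, by $O(\log(1/\varepsilon))$ iterations of its defining contraction. A line has $O(\varepsilon^{-2})$ steps and the maps $J_t$ are nonexpansive. So the computed point $x(t^j)\in K$ is within $O(\varepsilon^2)$ of $z_j$. It follows that (3.3) holds, and that (4.5) holds at $x(t^j)$ with right side $-O(\varepsilon)$.

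Since $d\ge2$, a layer orthogonal to the first axis is a union of such lines. Since $N_d\ge\varepsilon^{-3/2}$, we have $n=O(N_d)$. A layer therefore costs $O(N_*\log(1/\varepsilon))$ evaluations. Apply Lemma 5 with search (b). By (3.2), the total cost is $O(\varepsilon^{-\beta}\log^2(1/\varepsilon))$.

We obtain $y=x(t)$ and $\lambda\in\Lambda(y)$ satisfying (3.4). Consequently $T_\lambda(y)-A_\lambda(y)=G_t(y)+O(\varepsilon)$, and

$$\langle T_\lambda(y)-A_\lambda(y),v-y\rangle\ge-O(\varepsilon),\quad\forall v\in K.$$

By (2.1), running the method with a small constant multiple of $\varepsilon$ gives (4.1). □

Taking $k=0$ isolates the cost of moving the cones.

**Corollary 1.** Let $m\ge3$ and $A=0$, and let $K$, $T$ and $C$ be as in Theorem 3. The worst-case number of evaluations that a deterministic algorithm needs for an $\varepsilon$-solution of the Vector Variational Inequality lies between constant multiples of $\varepsilon^{-2(m-2)}$ and $\varepsilon^{-2(m-2)}\log^2(1/\varepsilon)$.

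Taking $m=1$ isolates the cost of the perturbation.

**Corollary 2.** Let $K$ and $E$ be as in Theorem 3, with $k\ge2$. Assume that

$1^o$ $T:K\to H$ is monotone, bounded by $1$ and $1$-Lipschitz;

$2^o$ $A:K\to E$ is bounded by $1$ and $1$-Lipschitz.

Then the worst-case number of evaluations that a deterministic algorithm needs to find $y\in K$ with

$$\langle T(y),x-y\rangle\ge\langle A(y),x-y\rangle-\varepsilon,\quad\forall x\in K,$$

lies between constant multiples of $\varepsilon^{-3(k-1)/2}$ and $\varepsilon^{-3(k-1)/2}\log^2(1/\varepsilon)$.
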